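\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumptionA}{A}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\um}{\underline{m}}
\newcommand{\om}{\overline{m}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{Local Mean Field Games of Controls with Large Discount:\\ Degenerate Diffusion Limits and the Optimal Hyperbolic Rate}
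\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limit of large discount $\lambda$ in deterministic mean field games of controls on $\T^d$ in which each player reacts to the density and flux of the population at its own position. The Lagrangian is independent of $(t,x)$, is strongly monotone, and grows quadratically in the control and linearly in the density. First, for the rescaled game with any nondecreasing Lipschitz coupling and any bounded initial density, we prove that equilibria converge strongly to the unique entropy solution of a doubly nonlinear convection-diffusion equation, whose diffusion may vanish on whole intervals of densities. Next, when the rescaled coupling is absent and the limit is a scalar conservation law, we prove that the space-time $L^1$ error is $O(\lambda^{-1/2})$ for bounded $BV$ initial densities that stay away from zero. This holds in every dimension and past the formation of shocks. The rate is optimal, and at most a factor $\sqrt{\log\lambda}$ is lost if vacuum is allowed. Finally, we deduce that entropy solutions of periodic scalar conservation laws with smooth flux and bounded $BV$ data are approximated, at the rate $\lambda^{-1/2}$, by minimizers of explicit convex functionals of De Giorgi type.
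\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL,HMC}, describe Nash equilibria in large populations of rational players. In a mean field game of controls (MFGC), the cost of a player depends on what the others do as well as on where they are \cite{CL,Kob}. When the discount $\lambda$ is large, the players almost ignore the future, and one expects the forward-backward equilibrium system to reduce to a single forward equation, called an agent based model.

This limit was proposed by Bertucci, Lasry, and Lions \cite{BLL}. Bardi and Cardaliaguet \cite{BC} found a rescaling under which it produces aggregation equations, and Cirant and Continelli \cite{CC} obtained a rate for the rescaled problem. Graber, Matter, and Rosengartner \cite{GMR} recently treated both scalings for MFGCs, allowing the noise to vanish in the limit. In \cite{BC,CC,GMR} the interactions are nonlocal and regularizing. The introduction of \cite{CC} raises two further problems: to treat local couplings, and to find out whether the game selects a solution when the agent based model has several.

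In this paper we study the two scalings of \cite{GMR} for deterministic games with local interactions, where these problems occur together. The formal limit is a degenerate convection-diffusion equation. It develops shocks and in general has many weak solutions. We identify the solution selected by the rescaled game, and we find the optimal rate of convergence for the standard game.

Local first-order games have been studied by variational methods \cite{CG} and by monotone operator methods \cite{GU}. Lions observed that they are elliptic in space-time; see \cite{LS,Mun} for the extended systems to which ours belongs, and \cite{AP} for congestion models. Huang, Di, Du, and Chen \cite{HDDC} related traffic games to the Lighthill-Whitham-Richards equation by letting the horizon tend to zero. Entropy solutions also appear in \cite{GM}, but there the conservation law comes from the master equation. For potential games, the large discount limit is an elliptic regularization in the sense of De Giorgi, a method known for wave equations and gradient flows \cite{Ste,MS}. Different variational approaches to conservation laws are given in \cite{BBMN,Bre}.

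\subsection{Notation \& Preliminaries}

Fix $d\ge1$ and $T\in(0,\infty)$, and let $Q=(0,T)\times\T^d$. We write $D$ for the gradient in $x$, $\nabla=(\partial_t,D)$, and $e_0=(1,0)\in\R^{1+d}$. Integrals with no domain are over $Q$, $\|\cdot\|_1$ is the norm of $L^1(Q)$, and $w^y(t,x)=w(t,x+y)$. Throughout, $\lambda\ge1$ and $\eps=1/\lambda$. The initial datum $m_0$ is a bounded probability density, with essential infimum $\um$ and essential supremum $\om$, so that $0\le\um\le1\le\om$.

We let $\zeta_\delta=\delta^{-d-1}\zeta(\cdot/\delta)$ be a nonnegative mollifier supported in $(0,\delta)\times\{|x|<\delta\}$. We put $\sgn_\theta=\sgn_1(\cdot/\theta)$, where $\sgn_1$ is smooth, odd, nondecreasing, and equal to $\sgn$ outside $(-1,1)$. We often use that the gradient of a Sobolev function vanishes a.e.\ on the preimage of a null set. In particular, the chain rule holds for Lipschitz functions of one variable.

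The Lagrangian $L(\alpha,m,j)$ depends on the control $\alpha$ of the player and on the density $m$ and flux $j$ at the player's position. If $\mu$ is the joint distribution of states and controls, then $m$ and $j$ are the densities of its moments of order zero and one in the control. With $H(p,m,j)=\sup_\alpha\{-\alpha\cdot p-L(\alpha,m,j)\}$, the MFGC system is
\begin{equation}\label{MFG}
\begin{cases}
-\partial_tu+H(Du,m,j)+\lambda u=\lambda f(m), &(t,x)\in Q\\
\partial_tm+\dv j=0, &(t,x)\in Q\\
j=-mD_pH(Du,m,j), &(t,x)\in Q\\
m(0,x)=m_0(x),\qquad u(T,x)=0, &x\in\T^d.
\end{cases}
\end{equation}
For $f\equiv0$, this is the local first-order form of the standard discounted system of \cite{GMR}. For general $f$, it corresponds to their rescaled system, with the value function multiplied by $\lambda$. We set $L_\lambda=L+\lambda f(m)$. Since $m_0$ may be discontinuous and may vanish, we define equilibria directly by the Nash property.

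\begin{definition}\label{Def:Eq}
Let $X$ be the space of Lipschitz functions on $\overline Q$ that vanish at $t=T$. A pair $z=(m,j)=(m,m\alpha)$ with $m\ge0$ has \textbf{finite energy} if $\int(m^2+m|\alpha|^2)<\infty$; we take $\alpha=0$ where $m=0$. Let $\cK$ be the convex set of such pairs for which
\begin{equation}\label{CE}
\int z\cdot\nabla\phi+\int_{\T^d}m_0\,\phi(0)=0\qquad\forall\phi\in X.
\end{equation}
We call $z\in\cK$ an \textbf{equilibrium} if
$$\int e^{-\lambda t}\,mL_\lambda(\alpha,z)\le\int e^{-\lambda t}\,\tilde mL_\lambda(\tilde\alpha,z)\qquad\forall(\tilde m,\tilde m\tilde\alpha)\in\cK.$$
\end{definition}

The constant $C$ may change from line to line. It depends on $d,T,L,f,m_0$, but not on $\lambda$ unless we say so.

\subsection{Summary of Our Results}

All results are under the assumptions of Section \ref{Sec:Ass}. The fixed-point relation $j=-mD_pH(p,m,j)$ then has a unique solution $j=B(m,p)$, and we put $F(m)=B(m,0)$. In Section \ref{Sec:Eq} we show that there is a unique equilibrium $(m_\lambda,j_\lambda)$ for each $\lambda$. We also show that monotonicity yields a full family of entropy inequalities and an $L^1$ estimate on translations.

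In Section \ref{Sec:Rescaled} we prove that $m_\lambda$ converges in $L^1(Q)$ to the unique entropy solution $\rho$ of
\begin{equation}\label{Limit}
\partial_t\rho+\dv B(\rho,Df(\rho))=0,\qquad\rho(0)=m_0,
\end{equation}
and that the fluxes converge as well (Theorem \ref{Thm:Conv}). The coupling $f$ is only nondecreasing and Lipschitz, so \eqref{Limit} may be parabolic at some densities and hyperbolic at others. Porous medium equations and strongly degenerate convection-diffusion equations arise in this way (Example \ref{Ex:Cong}).

In Section \ref{Sec:Rate} we take $f\equiv0$, so that \eqref{Limit} becomes
\begin{equation}\label{SCL}
\partial_t\rho+\dv F(\rho)=0,\qquad\rho(0)=m_0.
\end{equation}
For $m_0\in BV(\T^d)$ and $\lambda\ge2$, Theorem \ref{Thm:Rate} gives
\begin{equation}\label{Rate}
\|m_\lambda-\rho\|_1+\|j_\lambda-F(\rho)\|_1\le
\begin{cases}C\lambda^{-1/2},&\text{if }\um>0\\ C(\log\lambda/\lambda)^{1/2},&\text{if }\um=0.\end{cases}
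\end{equation}
No convexity of $F$ or smallness of $m_0$ is required, and the first bound is optimal (Theorem \ref{Thm:Sharp}). The energy estimate alone would give $\lambda^{-1/4}$. To reach $\lambda^{-1/2}$, we show that the distance of the equilibrium from myopic behavior and its $L^1$ modulus of continuity control each other, with a small constant in one direction (Lemma \ref{Lem:Key}). This uses no regularity theory for \eqref{MFG}. As an application we obtain a convex variational principle for \eqref{SCL} with an arbitrary smooth flux (Corollary \ref{Cor:WED}).

We do not treat noise or dependence on $x$, and we prove no rate when $f$ is nonconstant. We do not know whether the logarithm in \eqref{Rate} is needed.

\subsection{Assumptions}\label{Sec:Ass}

The constant $C_0\ge1$ is fixed.

\begin{assumptionA}\label{A1}
$L$ and $D_\alpha L$ are locally Lipschitz on $\R^d\times[0,\infty)\times\R^d$, and $C_0^{-1}I\le D^2_{\alpha\alpha}L\le C_0I$.
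\end{assumptionA}

\begin{assumptionA}\label{A2}
$C_0^{-1}(|\alpha|^2+m)-C_0\le L(\alpha,m,j)\le C_0(1+|\alpha|^2+m)$.
\end{assumptionA}

For $m\ge0$ and $\alpha\in\R^d$, let $z=(m,m\alpha)$ and $p=-D_\alpha L(\alpha,z)$, and define
$$\Xi(m,\alpha)=(-H(p,z),-p)=(L(\alpha,z)+\alpha\cdot p,\,-p).$$

\begin{assumptionA}\label{A3}
For all $m_1,m_2\ge0$ and $\alpha_1,\alpha_2\in\R^d$, with $z_i=(m_i,m_i\alpha_i)$,
$$(z_1-z_2)\cdot(\Xi(m_1,\alpha_1)-\Xi(m_2,\alpha_2))\ge C_0^{-1}\left(|m_1-m_2|^2+(m_1+m_2)|\alpha_1-\alpha_2|^2\right).$$
\end{assumptionA}

\begin{assumptionA}\label{A4}
$f:[0,\infty)\to\R$ is nondecreasing and Lipschitz.
\end{assumptionA}

The function $\beta\mapsto(1,\beta)\cdot\Xi(m,\alpha)$ is the tangent plane to $L(\cdot,z)$ at $\alpha$. Hence, by A\ref{A1}, the left side in A\ref{A3} is at least
$$\int_{\R^d}(L(\cdot,z_1)-L(\cdot,z_2))\,d(m_1\delta_{\alpha_1}-m_2\delta_{\alpha_2})+\frac{m_1+m_2}{2C_0}|\alpha_1-\alpha_2|^2.$$
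Thus A\ref{A3} holds, after enlarging $C_0$, if $L-\kappa m$ satisfies the local form of the Lasry-Lions condition of \cite{Kob,GMR} for some $\kappa>0$. If $L$ does not depend on $j$, then A\ref{A3} is a strong form of Lions' uniqueness condition for games with congestion.

\subsection{Motivating Examples}

In these examples $[w]$ stands for $w_1-w_2$.

\begin{example}\label{Ex:Price}
Let $L=\frac12|\alpha|^2+\alpha\cdot\varphi(z)+\varphi_0(z)$, where $\varphi,\varphi_0$ are locally Lipschitz, and $\varphi$ and $\varphi_0-\kappa m$ are bounded for some $\kappa>0$. This is a local analogue of the quadratic models in \cite{GMR}. The left side in A\ref{A3} equals
$$\tfrac12(m_1+m_2)|[\alpha]|^2+[\varphi_0][m]+[\varphi]\cdot[j],$$
so A\ref{A1}-\ref{A3} hold if the last two terms add up to at least $[m]^2/C$. For instance, one may take $\varphi_0=\kappa m$ and a bounded, Lipschitz, monotone price $\varphi(j)$.
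\end{example}

\begin{example}\label{Ex:Cong}
Let $V:[0,\infty)\to\R^d$ be Lipschitz with compact support, and let
$$L=\frac{1+m}{2(2+m)}|\alpha-V(m)|^2+\kappa m,\qquad H=\frac{2+m}{2(1+m)}|p|^2-V(m)\cdot p-\kappa m.$$
With $\Pi=(1+m_1)(1+m_2)$ and $Y=m_2p_1-m_1p_2$, the left side in A\ref{A3} equals
$$\kappa[m]^2+\frac{m_1+m_2}2|[p]|^2+\frac{(\Pi-1)|[p]|^2+|Y|^2}{2\Pi}-[V]\cdot Y.$$
Since $\Pi|[V]|^2\le C[m]^2$ and $[\alpha]=[V]-[p]-([p]+Y)/\Pi$, assumptions A\ref{A1}-\ref{A3} hold for large $\kappa$. Equation \eqref{Limit} reads
$$\partial_t\rho+\dv(\rho V(\rho))=\Delta P(\rho),\qquad P'(m)=\frac{m(2+m)}{1+m}f'(m).$$
Every locally Lipschitz $P$ with $0\le P'(m)\le Cm$ comes from some $f$ satisfying A\ref{A4}.
\end{example}

\section{Equilibria of the Discounted System}\label{Sec:Eq}

Assumptions A\ref{A1}-\ref{A4} are in force from now on.

\subsection{The Fixed-Point Relation}

Since $L\ge-C_0$ and $D^2_{\alpha\alpha}L\le C_0I$, we have $|D_\alpha L|^2\le2C_0(L+C_0)$. For fixed $m$, the map $\alpha\mapsto D_\alpha L(\alpha,m,m\alpha)$ is strongly monotone, uniformly in $m$. This follows from A\ref{A3} with $m_1=m_2=m$ if $m>0$, and from A\ref{A1} if $m=0$. Hence $D_\alpha L(\alpha,m,m\alpha)=-p$ has a unique solution $\alpha=A(m,p)$, the map $A$ is locally Lipschitz, and
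\begin{equation}\label{Growth}
|D_\alpha L(\alpha,m,j)|^2\le C(1+|\alpha|^2+m),\qquad|A(m,p)|^2+|H(p,m,j)|\le C(1+|p|^2+m).
\end{equation}
We define the locally Lipschitz functions
$$B(m,p)=mA(m,p),\qquad V(m)=A(m,0),\qquad F(m)=mV(m),$$
$$\bF(m)=(m,F(m)),\qquad\ell(m)=L(V(m),\bF(m)),\qquad f_\lambda=f+\eps\ell.$$
By A\ref{A3} with $p_1=p_2$, the first component of $\Xi(m,A(m,p))$ increases in $m$ with slope at least $1/C_0$. In particular $\ell'\ge1/C_0$. Adding constants to $L$ and $f$ changes neither the equilibria nor \eqref{Limit}, so we assume $\ell(1)=f(1)=0$. Then $f_\lambda$ is a bi-Lipschitz map from $[\um,\om]$ onto an interval $I_\lambda$ containing $0$.

Put $\Xi_\lambda(m,\alpha)=\Xi(m,\alpha)+\lambda f(m)e_0$. By the slope bound, every $\xi=(a,-p)\in\R^{1+d}$ can be written in exactly one way as
$$\xi=\Xi_\lambda(m,\alpha)-se_0,\qquad m\ge0,\quad s\ge0,\quad sm=0,$$
and $(m,\alpha,s)$ depends continuously on $\xi$. We set $\cM(\xi)=(m,m\alpha)=(m,B(m,p))$. Note that $\cM(\lambda f_\lambda(k)e_0)=\bF(k)$. For $z_i=\cM(\xi_i)$, assumption A\ref{A3} gives
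\begin{equation}\label{Mon}
\begin{aligned}
(z_1-z_2)\cdot(\xi_1-\xi_2)\ge{}&C_0^{-1}\left(|m_1-m_2|^2+(m_1+m_2)|\alpha_1-\alpha_2|^2\right)\\
&+\lambda(m_1-m_2)(f(m_1)-f(m_2))+s_1m_2+s_2m_1.
\end{aligned}
\end{equation}
For $z=\cM(\xi)$ and any $\tilde z=(\tilde m,\tilde m\tilde\alpha)$ with $\tilde m\ge0$, the tangent plane property gives
\begin{equation}\label{Tangent}
z\cdot\xi=mL_\lambda(\alpha,z),\qquad\tilde z\cdot\xi\le\tilde m\left(L_\lambda(\tilde\alpha,z)-\tfrac1{2C_0}|\alpha-\tilde\alpha|^2\right).
\end{equation}

\begin{lemma}\label{Lem:Point}
Let $k\in[\um,\om]$, $\xi=(a,-p)$, $z=\cM(\xi)$, and $\cD=(z-\bF(k))\cdot(\xi-\lambda f_\lambda(k)e_0)$. Then
$$|m-k|^2+k|p|^2\le C\cD,\qquad|z-\bF(k)|\le C(\cD^{1/2}+\cD^{3/4}).$$
If $f\equiv0$ and $\um>0$, then also $|\xi-\ell(k)e_0|\le C(\cD^{1/2}+\cD)$.
\end{lemma}

\begin{proof}
By \eqref{Mon}, $|m-k|^2+(m+k)|\alpha-V(k)|^2+sk\le C\cD$. Thus $m\le C(1+\cD^{1/2})$, and the bound on $z-\bF(k)$ follows from $|j-F(k)|\le m|\alpha-V(k)|+C|m-k|$. Next,
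$$|p|\le C_0|\alpha-V(k)|+|D_\alpha L(V(k),z)|.$$
The last term vanishes at $z=\bF(k)$. It is at most $C\cD^{1/2}$, by A\ref{A1} if $\cD\le1$ and by \eqref{Growth} if $\cD\ge1$. This bounds $k|p|^2$.

If $f\equiv0$ and $\um>0$, then $|\alpha-V(k)|+|p|\le C\cD^{1/2}$, $s\le C\cD$, and $a=L(\alpha,z)+\alpha\cdot p-s$. The last claim follows from A\ref{A1} if $\cD\le1$ and from A\ref{A2} if $\cD\ge1$.
\end{proof}

\subsection{Existence and Uniqueness}

Let $\Lambda u=\lambda ue_0-\nabla u$ and $\langle z,\xi\rangle=\int e^{-\lambda t}z\cdot\xi$. Replacing $\phi$ by $e^{-\lambda t}\phi$ turns \eqref{CE} into
\begin{equation}\label{CE2}
\langle z,\Lambda\phi\rangle=\int_{\T^d}m_0\,\phi(0)\qquad\forall\phi\in X.
\end{equation}
The relation $z=\cM(\Lambda u)$ expresses the first and third lines of \eqref{MFG}, with the usual inequality in the Hamilton-Jacobi equation where $m=0$. If it holds with $u\in X$ and $z\in\cK$, then $z$ is an equilibrium by \eqref{Tangent} and \eqref{CE2}. In general we will use a sequence of approximate value functions.

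\begin{theorem}\label{Thm:Exist}
Assume A\ref{A1}-\ref{A4} hold. For each $\lambda$ there is a unique equilibrium $z=(m,j)$. Moreover, there are $u_n\in X$ with values in $I_\lambda$ such that $\xi_n=\Lambda u_n$ and $z_n=(m_n,j_n)=\cM(\xi_n)$ satisfy
\begin{equation}\label{Approx}
z_n\to z\quad\text{and}\quad(z_n-z)\cdot\xi_n\to0\qquad\text{in }L^1(Q),
\end{equation}
\begin{equation}\label{Approx2}
\big((z^y-z)\cdot(\xi_n^y-\xi_n)\big)_-\to0\qquad\text{in }L^1(Q),\text{ for every }y\in\R^d.
\end{equation}
\end{theorem}

\begin{proof}
In this proof constants may depend on $\lambda$. The first two steps follow the Leray-Lions method. By \eqref{Tangent}, A\ref{A2}, and Young's inequality, whenever $z=\cM(\xi)$ we have
\begin{equation}\label{Coercive}
(z-\tilde z)\cdot\xi\ge C^{-1}(m^2+m|\alpha|^2)-C(1+\tilde m^2+\tilde m|\tilde\alpha|^2).
\end{equation}

\emph{Step 1: Galerkin approximation.} Let $X_n$ be increasing finite-dimensional subspaces of $X\cap C^1(\overline Q)$ whose union is dense for the $C^1$ norm. The pair $\bar z=(m_0,0)$ belongs to $\cK$. By \eqref{Coercive} and Brouwer's theorem, there is $u_n\in X_n$ such that, with $\xi_n=\Lambda u_n$ and $z_n=\cM(\xi_n)$,
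$$\langle z_n-\bar z,\Lambda\phi\rangle+\frac1n\int u_n\phi=0\qquad\forall\phi\in X_n.$$
Taking $\phi=u_n$ gives $\int(m_n^2+m_n|\alpha_n|^2+u_n^2/n)\le C$. Along a subsequence, $z_n\rightharpoonup z$ in $L^2\times L^{4/3}$. Since the energy is weakly lower semicontinuous and $u_n/n\to0$ in $L^2$, we get $z\in\cK$. By \eqref{CE2}, the function $g_n=(z_n-z)\cdot\xi_n$ satisfies $\int e^{-\lambda t}g_n\le0$. By \eqref{Coercive}, $g_n\ge-g$ for some fixed nonnegative $g\in L^1$.

\emph{Step 2: Strong convergence.} Let $\xi=\Xi_\lambda(m,\alpha)$ and $P_n=(z_n-z)\cdot(\xi_n-\xi)\ge0$. For $M'\le M$, weak convergence gives
$$\limsup_n\int_{\{|\xi|\le M'\}}e^{-\lambda t}P_n\le\limsup_n\int_{\{|\xi|\le M\}}e^{-\lambda t}g_n\le\int_{\{|\xi|>M\}}g.$$
Letting $M\to\infty$, we see that $P_n\to0$ in measure, and hence a.e.\ along a subsequence. By \eqref{Mon}, $z_n\to z$ a.e., and therefore in $L^1$. Thus $g_n=P_n+(z_n-z)\cdot\xi\to0$ a.e. Its negative part tends to zero in $L^1$ by dominated convergence. So does its positive part, because $\int e^{-\lambda t}g_n\le0$. This proves \eqref{Approx}.

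\emph{Step 3: Truncation.} Let $w=u_n-f_\lambda(\om)$, $z'=\bF(\om)$, and $\xi'=\lambda f_\lambda(\om)e_0$. Then $w_+\in X$, $\Lambda w_+=\one_{\{w>0\}}(\xi_n-\xi')$, and
$$\langle z-z',\Lambda w_+\rangle=\int_{\T^d}(m_0-\om)\,w_+(0)\le0.$$
By \eqref{Approx}, the nonnegative function $\one_{\{w>0\}}(z_n-z')\cdot(\xi_n-\xi')$ tends to zero in $L^1$. Lemma \ref{Lem:Point} then gives $\int_{\{w>0\}}|z-z'|\to0$. The same argument applies on $\{u_n<f_\lambda(\um)\}$. Hence \eqref{Approx} remains true when $u_n$ is replaced by its projection onto $I_\lambda$. We make this replacement.

\emph{Step 4: The Nash property.} By \eqref{Approx} we still have $P_n\to0$ a.e.\ along a subsequence, which we now fix. Thus $m_n\to m$ and $(m_n+m)|\alpha_n-\alpha|^2\to0$ a.e., and $\xi_n\to\xi$ a.e.\ on $\{m>0\}$. By \eqref{Approx} and \eqref{Coercive}, the sequence $m_n^2+m_n|\alpha_n|^2$ is uniformly integrable. For every $\tilde z$ of finite energy, \eqref{Tangent}, \eqref{Approx}, and Vitali's theorem now give
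\begin{equation}\label{Vitali}
z\cdot\xi_n\to mL_\lambda(\alpha,z),\qquad\tilde z\cdot\xi_n\le\tilde mL_\lambda(\tilde\alpha,z_n)\to\tilde mL_\lambda(\tilde\alpha,z),
\end{equation}
with both limits in $L^1$. If $\tilde z\in\cK$, then $\langle z,\xi_n\rangle=\langle\tilde z,\xi_n\rangle$ by \eqref{CE2}. Hence $z$ is an equilibrium.

\emph{Step 5: Proof of \eqref{Approx2}.} For two pairs of finite energy, let $\xi[z,\tilde z]$ be $\Xi_\lambda(m,\alpha)$ on $\{m>0\}$ and $\Xi_\lambda(0,\tilde\alpha)$ on $\{m=0\}$. By \eqref{Mon},
\begin{equation}\label{Mon2}
(z-\tilde z)\cdot(\xi[z,\tilde z]-\xi[\tilde z,z])\ge0,\qquad\text{with equality only where }z=\tilde z.
\end{equation}
By \eqref{Vitali}, the negative part of $(z-\tilde z)\cdot\xi_n$ is uniformly integrable. Also,
$$\liminf_n\,(z-\tilde z)\cdot\xi_n\ge(z-\tilde z)\cdot\xi[z,\tilde z]\qquad\text{a.e.}$$
On $\{m>0\}$ this holds because $\xi_n\to\xi$. On $\{m=0\}$ it follows from \eqref{Tangent}, since there $\tilde mL_\lambda(\tilde\alpha,z)=\tilde z\cdot\xi[z,\tilde z]$. Take $\tilde z=z^y$, add the same statements with $z$ and $z^y$ exchanged, and use \eqref{Mon2}. This proves \eqref{Approx2}.

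\emph{Step 6: Uniqueness.} Let $z,\tilde z$ be equilibria. At each point of $Q$, the function $c(m',j')=m'L_\lambda(j'/m',z)$ is convex and positively homogeneous. As $\tau\downarrow0$, the quotients $\tau^{-1}(c(z+\tau(\tilde z-z))-c(z))$ decrease to $(\tilde z-z)\cdot\xi[z,\tilde z]$. They are integrable, and their integrals against $e^{-\lambda t}$ are nonnegative. By monotone convergence the limit is integrable and $\langle\tilde z-z,\xi[z,\tilde z]\rangle\ge0$. Adding the symmetric inequality and using \eqref{Mon2} gives $z=\tilde z$.
\end{proof}

\subsection{A Priori Estimates}

With the notation of Theorem \ref{Thm:Exist}, define
$$k_n=f_\lambda^{-1}(u_n),\qquad R_n=z-\bF(k_n),\qquad\cD_n=-(z_n-\bF(k_n))\cdot\nabla u_n,$$
$$e_n=\|z_n-z\|_1+\|(z_n-z)\cdot\nabla u_n\|_1.$$
Thus $k_n$ is the constant density whose cost, if paid forever, would be $u_n$. It is Lipschitz, takes values in $[\um,\om]$, and equals $1$ at $t=T$. Since $\xi_n-\lambda f_\lambda(k_n)e_0=-\nabla u_n$, the function $\cD_n\ge0$ is the quantity in Lemma \ref{Lem:Point}. By \eqref{Approx}, $e_n\to0$ as $n\to\infty$.

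\begin{lemma}\label{Lem:Entropy}
Let $S$ be nondecreasing and Lipschitz on $I_\lambda$, and let $\bE=(\eta,\psi)$ satisfy $\bE'=(S\circ f_\lambda)\bF'$. If $\phi\in X$ is nonnegative, then
\begin{equation}\label{Ent}
\int\phi S'(u_n)\cD_n\le\int(\bE(k_n)+S(u_n)R_n)\cdot\nabla\phi+\int_{\T^d}\eta(m_0)\phi(0)+\|S'\|_\infty\|\phi\|_\infty e_n.
\end{equation}
If $S(0)=0$, then
\begin{equation}\label{Ent2}
\int S'(u_n)\cD_n\le\int_{\T^d}\eta(m_0)-\eta(1)+\|S'\|_\infty e_n.
\end{equation}
In particular, for every Borel set $E\subset[\um,\om]$,
\begin{equation}\label{Level}
\int_{\{k_n\in E\}}\cD_n\le2\int_Ef'(c)\,dc+C\eps+e_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be Lipschitz with $S(0)\phi(T)=0$. Test \eqref{CE} with $S(u_n)\phi$ and split $z=\bF(k_n)+R_n$. We have $S(u_n)=\eta'(k_n)$ and $S(u_n)\nabla\cdot\bF(k_n)=\nabla\cdot\bE(k_n)$, so two integrations by parts give
$$
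\begin{aligned}
-\int\phi S'(u_n)R_n\cdot\nabla u_n={}&\int(\bE(k_n)+S(u_n)R_n)\cdot\nabla\phi-\eta(1)\int_{\T^d}\phi(T)\\
&+\int_{\T^d}\big(\eta(k_n)+\eta'(k_n)(m_0-k_n)\big)\phi\,\Big|_{t=0}.
\end{aligned}
$$
By convexity, the last integrand is at most $\eta(m_0)\phi(0)$. Also $\|R_n\cdot\nabla u_n+\cD_n\|_1\le e_n$. This proves \eqref{Ent}, and $\phi=1$ gives \eqref{Ent2}. For \eqref{Level}, take $S'=\one_{f_\lambda(E)}$ and note that $|\eta'|\le\int_Ef_\lambda'$ and $\int_{\T^d}|m_0-1|\le2$.
\end{proof}

The usual stability estimate for monotone games carries the weight $e^{-\lambda t}$, so it gives no information at positive times as $\lambda\to\infty$. The next estimate has no such weight.

\begin{lemma}\label{Lem:Trans}
For every $y\in\R^d$,
$$\limsup_n\|k_n^y-k_n\|_1\le T\|m_0^y-m_0\|_{L^1(\T^d)}+2\limsup_n\|m-k_n\|_1.$$
\end{lemma}

\begin{proof}
We use a logarithmic cutoff of Yamada-Watanabe type. For $\gamma>0$, let $S$ be the odd Lipschitz function with $S(w)=\min\{1,(1+\gamma\log(w/\gamma))_+\}$ for $w>0$. Then $S'\ge0$, $|wS'(w)|\le\gamma$, and $S=\sgn$ outside $(-\gamma,\gamma)$. Let $w=u_n^y-u_n$, so that $\nabla w=\lambda we_0-(\xi_n^y-\xi_n)$. Testing the continuity equation for $z^y-z$ with $(T-t)S(w)$ gives
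$$
\begin{aligned}
\int S(w)(m^y-m)={}&T\int_{\T^d}(m_0^y-m_0)S(w(0))\\
&+\int(T-t)S'(w)\big(\lambda w(m^y-m)-(z^y-z)\cdot(\xi_n^y-\xi_n)\big).
\end{aligned}
$$
By \eqref{Approx2}, the upper limit of the last integral is at most $2\lambda T^2\gamma$. Since $f_\lambda^{-1}$ is increasing and $C_0\lambda$-Lipschitz, we have $|k_n^y-k_n|\le S(w)(k_n^y-k_n)+C_0\lambda\gamma$. Let $n\to\infty$ and then $\gamma\to0$.
\end{proof}

\section{Asymptotic Behavior of the Rescaled System}\label{Sec:Rescaled}

\subsection{Entropy Solutions of the Limit Equation}

We use Carrillo's notion of entropy solution \cite{Car}, keeping the parabolic dissipation in the definition as in \cite{CP}.

\begin{definition}\label{Def:Ent}
Let $\rho\in L^\infty(Q)$ be nonnegative with $W=f(\rho)\in L^2(0,T;H^1(\T^d))$, and put $G=B(\rho,DW)-F(\rho)$. We call $\rho$ an \textbf{entropy solution} of \eqref{Limit} if
\begin{equation}\label{EntLim}
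\int\big(\bE(\rho)\cdot\nabla\phi+\eta'(\rho)G\cdot D\phi\big)+\int_{\T^d}\eta(m_0)\phi(0)\ge-\int\phi S'(W)\,G\cdot DW
\end{equation}
whenever $\sigma,S\in C^1(\R)$ are nondecreasing, $\bE=(\eta,\psi)$ satisfies $\bE'=(\sigma+S\circ f)\bF'$, and $\phi\in X$ is nonnegative and vanishes near $t=T$.
\end{definition}

The choices $\sigma=\pm1$, $S=0$ show that $\rho$ is a weak solution. For $f\equiv0$ this is Kruzhkov's notion of solution \cite{Kru}. By A\ref{A3} we have $-G\cdot DW\ge0$.

To separate the parabolic densities from the hyperbolic ones, fix $M\ge\om$ and consider the increasing compact sets
$$\Gamma_N=\{c\in[0,M]:\ |f(c')-f(c)|\ge|c'-c|/N\ \text{ for all }c'\in[0,M+1]\}.$$
Since $f$ is monotone, their union contains every $c\in[0,M]$ at which $f'(c)$ exists and is positive. Therefore
\begin{equation}\label{Gamma}
\omega_N:=\int_{[0,M]\setminus\Gamma_N}f'(c)\,dc\to0,\qquad\text{and}\qquad f\Big([0,M]\setminus\bigcup_N\Gamma_N\Big)\text{ is a null set}.
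\end{equation}
The next proof adapts the doubling of variables in \cite{Car,ABKO}. We include it because $B$ degenerates at $m=0$ and $f$ is arbitrary.

\begin{lemma}\label{Lem:Unique}
Equation \eqref{Limit} has at most one entropy solution.
\end{lemma}

\begin{proof}
We first check the initial trace. In \eqref{EntLim} take $S=0$, $\sigma=\sgn_\theta(\cdot-m_0(y))$, and $\phi=(1-t/\delta)_+\vartheta(x-y)$, where $\vartheta$ is a mollifier in space. Let $\theta\to0$, integrate in $y$, let $\delta\to0$, and finally let $\vartheta$ concentrate. This gives
\begin{equation}\label{Trace}
\lim_{\delta\to0}\frac1\delta\int_0^\delta\|\rho(t)-m_0\|_{L^1(\T^d)}\,dt=0.
\end{equation}

Let $\rho_1(t,x)$ and $\rho_2(s,y)$ be entropy solutions bounded by $M$. Let $\phi=\chi(t)\zeta_\delta(s-t,y-x)$, with $0\le\chi\in C_c^\infty([0,T))$ and $\delta$ small, and fix $N$. For $c=\rho_2(s,y)$, apply \eqref{EntLim} to $\rho_1$ with $\bE(c)=0$ and
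$$(\sigma,S)=\begin{cases}(0,\ \sgn_\theta(\cdot-f(c))),&c\in\Gamma_N\\ (\sgn_\theta(\cdot-c),\ 0),&c\notin\Gamma_N.\end{cases}$$
In both cases $\eta'\to\sgn(\cdot-c)$ boundedly on $[0,M]$ as $\theta\to0$. Integrate in $(s,y)$, do the same with the roles exchanged, and add. Writing $\Theta_\theta=\phi\sgn_\theta'(W_1-W_2)\one_{\{\rho_1,\rho_2\in\Gamma_N\}}$, we obtain
\begin{equation}\label{Double}
\iint|\rho_1-\rho_2|\chi'\zeta_\delta+J_0+J_1+J_2\ge\limsup_{\theta\to0}\iint\Theta_\theta\,(-G_1\cdot DW_1-G_2\cdot DW_2).
\end{equation}
Here $J_0$ is the initial term, which tends to zero with $\delta$ by \eqref{Trace}, and
$$J_1=\iint\sgn(\rho_1-\rho_2)G_1\cdot D_x\phi,\qquad J_2=\iint\sgn(\rho_2-\rho_1)G_2\cdot D_y\phi.$$

By \eqref{Gamma}, $DW_1=0$ and hence $G_1=0$ a.e.\ where $\rho_1\notin\bigcup_N\Gamma_N$. So the part of $J_1$ where $\rho_1\notin\Gamma_N$ tends to zero as $N\to\infty$, for fixed $\delta$. On the remaining part, the function
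$$\Sigma_\theta=\int_{W_2}^{W_1}\sgn_\theta'(W_1-w)\one_{f(\Gamma_N)}(w)\,dw$$
is bounded by $1$ and tends to $\sgn(\rho_1-\rho_2)$ whenever $W_1$ is a density point of $f(\Gamma_N)$. This is the case a.e.\ where $G_1\ne0$. Since $D_x\phi=-D_y\phi$, an integration by parts in $y$ shows that this part of $J_1$ equals
$$\lim_{\theta\to0}\iint\one_{\{\rho_1\in\Gamma_N\}}\,\phi\,G_1\cdot D_y\Sigma_\theta=-\lim_{\theta\to0}\iint\Theta_\theta\,G_1\cdot DW_2.$$
We treat $J_2$ in the same way and move both limits to the right side of \eqref{Double}. The integrand there becomes $-\Theta_\theta(G_1-G_2)\cdot(DW_1-DW_2)$. By A\ref{A3} and \eqref{Growth},
$$-(G_1-G_2)\cdot(DW_1-DW_2)\ge-C_M|\rho_1-\rho_2|\,(1+|DW_1|^2+|DW_2|^2).$$
Moreover $\Theta_\theta|\rho_1-\rho_2|\le CN\phi\one_{\{0<|W_1-W_2|\le\theta\}}$. By dominated convergence, the new right side is nonnegative. Letting $N\to\infty$ and then $\delta\to0$ gives $\int|\rho_1-\rho_2|\chi'\ge0$ for every $\chi$ as above. Hence $\rho_1=\rho_2$.
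\end{proof}

\subsection{Convergence of Equilibria}

\begin{lemma}\label{Lem:Close}
There is a positive function $\omega(\lambda)$, tending to zero as $\lambda\to\infty$, such that $\|m_n-k_n\|_1\le\omega(\lambda)$ whenever $e_n\le\eps^2$.
\end{lemma}

\begin{proof}
Take $M=\om$. By \eqref{Level}, $\int\cD_n\le C$, and the integral of $\cD_n$ over $\{k_n\notin\Gamma_N\}$ is at most $C(\omega_N+\eps)$. On that set we use $|m_n-k_n|^2\le C\cD_n$. On $\{k_n\in\Gamma_N\}$, the term containing $f$ in \eqref{Mon} gives
$$\min\{|m_n-k_n|,|m_n-k_n|^2\}\le N\eps\cD_n.$$
Thus $\|m_n-k_n\|_1\le C(\sqrt{\omega_N+\eps}+\sqrt{N\eps}+N\eps)$. Choose $N=\lceil\sqrt\lambda\,\rceil$.
\end{proof}

\begin{theorem}\label{Thm:Conv}
Assume A\ref{A1}-\ref{A4} hold, let $m_0$ be a bounded probability density, and let $(m_\lambda,j_\lambda)$ be the equilibrium with discount $\lambda$. Then \eqref{Limit} has a unique entropy solution $\rho$. It satisfies $\um\le\rho\le\om$, and as $\lambda\to\infty$,
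$$m_\lambda\to\rho\qquad\text{and}\qquad j_\lambda\to B(\rho,Df(\rho))\qquad\text{in }L^1(Q).$$
\end{theorem}

\begin{proof}
By Lemma \ref{Lem:Unique}, it suffices to show that every sequence $\lambda\to\infty$ has a subsequence along which these limits hold for some entropy solution with $\um\le\rho\le\om$. For each $\lambda$ choose $n$ with $e_n\le\eps^2$, and write $u,k,R,\cD,\tilde m,\tilde\jmath$ for $u_n,k_n,R_n,\cD_n,m_n,j_n$. Recall that $\tilde\jmath=B(\tilde m,Du)$. By \eqref{Level} and Lemma \ref{Lem:Point}, $\tilde\jmath$ is bounded in $L^{4/3}$.

\emph{Step 1: Compactness of the densities.} Lemmas \ref{Lem:Trans} and \ref{Lem:Close} give
$$\|m_\lambda^y-m_\lambda\|_1\le T\|m_0^y-m_0\|_{L^1(\T^d)}+4\omega(\lambda).$$
Since $j_\lambda$ is bounded in $L^1$, any fixed mollification of $m_\lambda$ in space is bounded in $W^{1,1}(Q)$. Hence, along a subsequence, $m_\lambda$, $\tilde m$, and $k$ converge in $L^1$ and a.e.\ to some $\rho$ with $\um\le\rho\le\om$. It follows that $u=f_\lambda(k)\to W=f(\rho)$ boundedly a.e.

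\emph{Step 2: Weak limits of the gradients and fluxes.} Apply \eqref{Ent2} with $S'=1/(f_\lambda^{-1}+\eps)$. Then $\eta'(1)=0$ and $\eta''(c)\le C/c$, so
\begin{equation}\label{Log}
\int\frac{\cD}{k+\eps}\le C.
\end{equation}
By Lemma \ref{Lem:Point}, $\one_{\{k>\eps\}}Du=Df_\lambda(\max\{k,\eps\})$ is bounded in $L^2$. Thus $W\in L^2(0,T;H^1)$, and this gradient converges weakly to $DW$.

Let $\delta=\omega(\lambda)^{1/2}$ and $\Omega=\{k>\eps,\ |\tilde m-k|\le\delta\}$. Define $(\hat m,\hat p)$ to be $(\tilde m,Du)$ on $\Omega$ and $(k,0)$ elsewhere, and let $\hat\jmath=B(\hat m,\hat p)$. The set $\{|\tilde m-k|>\delta\}$ has measure at most $\delta$, and $\int_{\{k\le\eps\}}\cD\le C\eps$ by \eqref{Log}. Using the $L^{4/3}$ bound on the first set and Lemma \ref{Lem:Point} on the second, we get
$$\hat m\to\rho\text{ boundedly a.e.},\qquad\hat p\rightharpoonup DW\text{ in }L^2,\qquad\hat\jmath-j_\lambda\to0\text{ in }L^1.$$
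By \eqref{Growth} we may assume $\hat\jmath\rightharpoonup J$ in $L^2$. Then $(\rho,J)$ satisfies \eqref{CE}. The definition of $\cM$ gives
$$\cD\ge-(\tilde m-k)\big(H(Du,\tilde m,\tilde\jmath)+\ell(k)\big)-(\tilde\jmath-F(k))\cdot Du.$$
We use this and \eqref{Growth} on $\Omega$, and $\cD\ge0$ elsewhere, to obtain
\begin{equation}\label{Dlower}
\cD\ge-(\hat\jmath-F(k))\cdot\hat p-C\delta(1+|\hat p|^2)\qquad\text{a.e.\ in }Q.
\end{equation}

\emph{Step 3: Identification of the flux.} Let $\eta'=f$ and $0\le\chi\in C_c^\infty([0,T))$. As in \cite{AL}, test the equation for $(\rho,J)$ with the $H^1$ function $\phi_h(t)=h^{-1}\int_{(t-h)_+}^t\chi W\,ds$. By convexity of $\eta$,
$$-\int J\cdot D\phi_h=\frac1h\int\chi W\,(\rho(t)-\rho(t+h))\ge\frac1h\int\chi\,\big(\eta(\rho(t))-\eta(\rho(t+h))\big).$$
Since $h^{-1}\int_0^h\rho\,dt\rightharpoonup m_0$, Jensen's inequality and lower semicontinuity give, as $h\to0$,
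$$-\int\chi J\cdot DW\ge\int\chi'\eta(\rho)+\chi(0)\int_{\T^d}\eta(m_0).$$
By \eqref{Ent} with $S(u)=u$ and $\phi=\chi$, the right side is at least $\limsup\int\chi\cD$. Also $\int\chi F(k)\cdot\hat p\to0$, because $\one_{\{k>\eps\}}F(k)\cdot Du$ is a divergence in $x$. With \eqref{Dlower}, this yields
$$\limsup\Big(-\int\chi\,\hat\jmath\cdot\hat p\Big)\le-\int\chi J\cdot DW.$$
Now $B(\hat m,DW)\to B(\rho,DW)$ in $L^2$, and A\ref{A3} with equal densities gives
$$\frac1C\int\chi|\hat\jmath-B(\hat m,DW)|^2\le-\int\chi\,(\hat\jmath-B(\hat m,DW))\cdot(\hat p-DW).$$
The upper limit of the right side is nonpositive. Hence $\hat\jmath\to B(\rho,DW)$ in $L^2((0,T')\times\T^d)$ for every $T'<T$. Since $\hat\jmath$ is bounded in $L^2(Q)$, we conclude that $j_\lambda\to B(\rho,DW)$ in $L^1(Q)$.

\emph{Step 4: The entropy inequalities.} Let $\sigma,S,\phi$ be as in Definition \ref{Def:Ent}, and apply \eqref{Ent} with $S_\lambda=\sigma\circ f_\lambda^{-1}+S$. The error term is at most $C\lambda\eps^2$. Since $R\to(0,G)$ in $L^1$, the right side of \eqref{Ent} tends to the left side of \eqref{EntLim}. The left side of \eqref{Ent} is at least $\int\phi S'(u)\cD$. By \eqref{Dlower}, the strong convergence of $\hat\jmath$, and the weak convergence of $\hat p$, its lower limit is at least $-\int\phi S'(W)G\cdot DW$. Thus $\rho$ is an entropy solution.
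\end{proof}

\section{The Optimal Rate for the Standard System}\label{Sec:Rate}

In this section $f\equiv0$ and $m_0\in BV(\T^d)$. Then $u_n=\eps\ell(k_n)$ with $1/C\le\ell'\le C$ on $[\um,\om]$, and \eqref{Level} gives
\begin{equation}\label{Energy}
\limsup_n\int\cD_n\le C\eps.
\end{equation}
For $\sigma$ nondecreasing and Lipschitz, $\bE=(\eta,\psi)$ with $\bE'=\sigma\bF'$, and $0\le\phi\in X$, inequality \eqref{Ent} gives
\begin{equation}\label{Ent0}
\frac\lambda C\int\phi\,\sigma'(k_n)\cD_n\le\int(\bE(k_n)+\sigma(k_n)R_n)\cdot\nabla\phi+\int_{\T^d}\eta(m_0)\phi(0)+C\lambda\|\sigma'\|_\infty\|\phi\|_\infty e_n.
\end{equation}

\subsection{The Distance from Myopic Behavior}

From \eqref{Energy} one only gets $\|R_n\|_1=O(\sqrt\eps)$. The following improvement is the main step. Its proof uses weights of the kind introduced in \cite{BG} for elliptic equations with measure data.

\begin{lemma}\label{Lem:Key}
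Let $r_n=\cD_n^{1/2}+\cD_n+|R_n|$ and $\cR=\limsup_n\int r_n$. For large $\lambda$ we have $\cR\le C\eps\log\lambda$. If $\um>0$, then $\cR\le C\eps$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:Point} and \eqref{Energy}, $\cR$ is finite and
\begin{equation}\label{RD}
\cR\le C\limsup_n\int\cD_n^{1/2}+C\eps.
\end{equation}
Let $h=N\eps\le1/4$ be the reciprocal of an integer, with $N\ge1$ to be chosen. Consider the grid of space-time cubes $Q_i$ of side $h$, and keep those whose concentric triple $Q_i^*$ lies in $\overline Q$. They cover $Q$ except for a set of measure at most $3h$. By \eqref{Energy}, the integral of $\cD_n^{1/2}$ over that set is at most $C\sqrt{h\eps}\le Ch$ for large $n$. Writing $(w)_E$ for the mean of $w$ over $E$, we put
$$c_i=(k_n)_{Q_i^*},\qquad\tau_i=\eps+(|k_n-c_i|+r_n)_{Q_i^*}.$$

\emph{Step 1: The oscillation is controlled by $\cR$.} Since $z=\bF(k_n)+R_n$ and $m_0\in BV$, Lemma \ref{Lem:Trans} gives $\|z^y-z\|_1\le C(|y|+\cR)$. Let $(\tilde m,\tilde\jmath)$ be the mollification of $z$ in space at scale $h$. Then $\partial_t\tilde m=-\dv\tilde\jmath$, so
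$$\|\tilde m-m\|_1+h\|\nabla\tilde m\|_1\le C\sup_{|y|\le h}\|z^y-z\|_1\le C(h+\cR).$$
The cubes $Q_i^*$ have bounded overlap. Poincar\'e's inequality for $\tilde m$ on each of them yields
\begin{equation}\label{Osc}
\limsup_n\sum_ih^{d+1}\tau_i\le C\limsup_n\big(\eps+\|r_n\|_1+\|k_n-\tilde m\|_1+h\|\nabla\tilde m\|_1\big)\le C(h+\cR).
\end{equation}

\emph{Step 2: A local estimate in the opposite direction.} Let $\gamma\in(0,1]$ and $Y_i=1+|k_n-c_i|/\tau_i$, so that $(Y_i)_{Q_i}\le C$. In \eqref{Ent0} take
$$\sigma(k)=\int_{c_i}^k\frac{\tau_i^\gamma}{(\tau_i+|c-c_i|)^{1+\gamma}}\,dc,\qquad\bE(c_i)=0,$$
and a cutoff $\phi$ that equals $1$ on $Q_i$, is supported in the interior of $Q_i^*$, and has $|\nabla\phi|\le C/h$. Then $|\sigma|\le1/\gamma$, $|\bE(k)|\le C|k-c_i|/\gamma$, and $\sigma'\le\lambda$. Since $\tau_i\ge\eps$, the term containing $e_n$ can be absorbed for large $n$, for all $i$ at once. We obtain
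$$\big(\tau_i^{-1}Y_i^{-1-\gamma}\cD_n\big)_{Q_i}\le\frac{C\tau_i}{\gamma N}.$$
By the Cauchy-Schwarz inequality,
\begin{equation}\label{Local}
(\cD_n^{1/2})_{Q_i}\le C\tau_i\left(\frac{(Y_i^{1+\gamma})_{Q_i}}{\gamma N}\right)^{1/2}.
\end{equation}

\emph{Step 3: The choice of $\gamma$.} We always have $Y_i\le C\lambda$. Taking $\gamma=1/\log\lambda$ gives $(Y_i^{1+\gamma})_{Q_i}\le C$. The right side of \eqref{Local} is then at most $C\beta\tau_i$ with $\beta=(\log\lambda/N)^{1/2}$.

Now suppose $\um>0$. The last part of Lemma \ref{Lem:Point} gives $|\nabla k_n|\le C\lambda|\nabla u_n|\le C\lambda r_n$. By the Sobolev inequality in dimension $d+1$,
$$(Y_i^{1+1/d})_{Q_i}^{d/(d+1)}\le C\,(Y_i+h|\nabla Y_i|)_{Q_i}\le CN.$$
For $\gamma\le1/d$, H\"older's inequality between the exponents $1$ and $1+1/d$ gives $(Y_i^{1+\gamma})_{Q_i}\le CN^{\gamma(d+1)}$. Taking $\gamma=1/(2d+2)$, we see that the right side of \eqref{Local} is at most $C\beta\tau_i$ with $\beta=N^{-1/4}$.

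\emph{Step 4: Absorption.} Sum \eqref{Local} over $i$ and use \eqref{RD} and \eqref{Osc}. In both cases,
$$\cR\le Ch+C\beta(h+\cR),$$
with $C$ independent of $N$ and $\lambda$. To have $C\beta\le1/2$, it suffices to take $N$ comparable to a large multiple of $\log\lambda$ in the first case, and to a large constant in the second. For large $\lambda$ this is compatible with the conditions on $h$, and it gives $\cR\le CN\eps$.
\end{proof}

\subsection{Upper and Lower Bounds for the Error}

We use the following classical facts; see \cite{Kru} and \cite[Chapter 4]{HR}. If $F$ is locally Lipschitz and $m_0\in L^\infty\cap BV(\T^d)$, then the entropy solution of \eqref{SCL} exists for all $t\ge0$, takes values in $[\um,\om]$, and satisfies
\begin{equation}\label{BV}
\|\rho(t+s,\cdot+y)-\rho(t,\cdot)\|_{L^1(\T^d)}\le C(s+|y|)\qquad\forall t,s\ge0,\ y\in\R^d.
\end{equation}

\begin{theorem}\label{Thm:Rate}
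Assume A\ref{A1}-\ref{A3} hold, $f\equiv0$, and $m_0$ is a bounded probability density in $BV(\T^d)$. Let $\rho$ be the entropy solution of \eqref{SCL}. Then for all $\lambda\ge2$,
$$\|m_\lambda-\rho\|_1+\|j_\lambda-F(\rho)\|_1\le C\Big(\frac{\log\lambda}\lambda\Big)^{1/2}.$$
If $\um>0$, then the right side can be replaced by $C\lambda^{-1/2}$.
\end{theorem}

\begin{proof}
By \eqref{Energy} and Lemma \ref{Lem:Point} the left side is bounded, so we may assume that $\lambda$ is large. We follow Kuznetsov's method \cite{Kuz}. Let $\phi=(T-t)\zeta_\delta(s-t,y-x)$. For $c=\rho(s,y)$, apply \eqref{Ent0} with $\sigma=\sgn_\theta(\cdot-c)$ and $\bE(c)=0$, and drop the left side. Here
$$|\bE(k)-\sgn(k-c)(\bF(k)-\bF(c))|\le C\theta,\qquad\eta(m_0)\le|m_0-c|.$$
Integrate over $(s,y)\in(0,T+\delta)\times\T^d$. Add Kruzhkov's inequality for $\rho$ with the constant $k_n(t,x)$, integrated over $Q$. It has no initial term, because $\phi$ vanishes near $s=0$. The principal terms containing derivatives of $\zeta_\delta$ cancel, and we get
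$$
\begin{aligned}
\iint|k_n(t,x)-\rho(s,y)|\,\zeta_\delta\le{}&T\iiint|m_0(x)-\rho(s,y)|\,\zeta_\delta(s,y-x)\,dx\,ds\,dy\\
&+\frac C\delta(\theta+\|R_n\|_1)+C_{\lambda,\theta,\delta}\,e_n.
\end{aligned}
$$
Use \eqref{BV} on both sides, and let $n\to\infty$ and then $\theta\to0$. This gives
$$\limsup_n\|k_n-\rho\|_1\le C(\delta+\cR/\delta).$$
Since $|z-\bF(\rho)|\le|R_n|+C|k_n-\rho|$, the result follows from Lemma \ref{Lem:Key}, with $\delta=\sqrt{\eps\log\lambda}$ in general and $\delta=\sqrt\eps$ if $\um>0$.
\end{proof}

\begin{theorem}\label{Thm:Sharp}
Assume A\ref{A1}-\ref{A3} hold, $f\equiv0$, and $F\equiv0$, as is the case for $L=\frac12|\alpha|^2+m$. Let $m_0=\frac12$ for $-\frac12<x_1<0$ and $m_0=\frac32$ for $0<x_1<\frac12$. Then $\|m_\lambda-\rho\|_1\ge\lambda^{-1/2}/C$ for all large $\lambda$.
\end{theorem}

\begin{proof}
Here $\rho(t)=m_0$ for all $t$. By Lemma \ref{Lem:Point}, $\eps^2|Dk_n|^2\le C\cD_n$. Thus \eqref{Ent0} with $\sigma(k)=k$ and $\phi=T-t$ gives
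$$\eps\int(T-t)|Dk_n|^2\le C(\|k_n-m_0\|_1+\|R_n\|_1+\lambda e_n).$$
Together with Lemma \ref{Lem:Key}, this yields
\begin{equation}\label{Lower}
\limsup_n\int_0^{T/2}\!\!\int_{\T^d}\big(|k_n-m_0|+\eps|Dk_n|^2\big)\le C(\|m_\lambda-m_0\|_1+\eps).
\end{equation}
Fix all the variables except $x_1$. If $k_n$ oscillates by at least $\frac12$ on $\{|x_1|\le\sqrt\eps\}$, then $\eps\int_\T|\partial_{x_1}k_n|^2dx_1\ge\sqrt\eps/8$. Otherwise $|k_n(x_1)-\frac32|+|k_n(-x_1)-\frac12|\ge\frac12$ for $0<x_1<\sqrt\eps$, and so $\int_\T|k_n-m_0|\,dx_1\ge\sqrt\eps/2$. The left side of \eqref{Lower} is therefore at least $T\sqrt\eps/16$, which proves the claim.
\end{proof}

\subsection{A Convex Variational Principle for Conservation Laws}

We conclude by showing that every smooth flux comes from a potential game of controls.

\begin{corollary}\label{Cor:WED}
Let $F\in C^\infty(\R;\R^d)$, and let $m_0\in BV(\T^d)$ be a bounded probability density with $\um>0$. There is a smooth, strictly convex function $\Phi$ on $[0,\infty)\times\R^d$, depending only on $F$ and $\om$, with the following property. For each $\lambda\ge2$, the functional
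$$\int_0^T\!\!\int_{\T^d}e^{-\lambda t}\left(\frac{|j|^2}{2m}+\Phi(m,j)\right)dx\,dt$$
has a unique minimizer $(m_\lambda,j_\lambda)$ in $\cK$, and $\|m_\lambda-\rho\|_1\le C\lambda^{-1/2}$, where $\rho$ is the entropy solution of \eqref{SCL}.
\end{corollary}

\begin{proof}
We may assume $F(0)=0$. Choose $V\in C_c^\infty(\R;\R^d)$ with $F(m)=mV(m)$ on $[0,\om]$, and let $b>\|V\|_\infty$. Define
$$U(m)=mV(m)+\frac{V(m)}{\sqrt{b^2-|V(m)|^2}},\qquad\Phi(m,j)=\frac\kappa2m^2+b\sqrt{1+|j-U(m)|^2},$$
with $\kappa=1+b\|U''\|_\infty$. The function $w\mapsto b\sqrt{1+|w|^2}$ is strictly convex and its gradient is bounded by $b$. Hence $\Phi-\frac12m^2$ is convex and $\Phi$ is strictly convex. By Example \ref{Ex:Price},
$$L(\alpha,z)=\tfrac12|\alpha|^2+\alpha\cdot D_j\Phi(z)+\partial_m\Phi(z)$$
satisfies A\ref{A1}-\ref{A3}. A direct computation gives $D_j\Phi(m,mV(m))=-V(m)$, so that $B(m,0)=mV(m)$.

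By Definition \ref{Def:Eq}, the equilibrium $z$ of this game, with $f\equiv0$, minimizes
$$\tilde z\mapsto\int e^{-\lambda t}\Big(\frac{|\tilde\jmath|^2}{2\tilde m}+D_z\Phi(z)\cdot\tilde z\Big)$$
over $\cK$. Since $\Phi(\tilde z)>\Phi(z)+D_z\Phi(z)\cdot(\tilde z-z)$ wherever $\tilde z\ne z$, it is the unique minimizer of the functional in the statement. Theorem \ref{Thm:Rate} gives the estimate.
\end{proof}

The normalization of $m_0$ in Corollary \ref{Cor:WED} is no restriction. An affine change of the unknown in \eqref{SCL} turns any bounded $BV$ datum into a probability density bounded away from zero.

\end{document}
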